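# SOLVABILITY OF VARIATIONAL INEQUALITIES OVER PRODUCTS OF SETS HAS NO $\Sigma^1_2$ CHARACTERIZATION IN INFINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the continuous mappings, bounded on bounded sets, whose variational inequality has a solution over every product of nonempty bounded closed convex sets. In every infinite-dimensional separable reflexive space, the parameters at which a continuous family of mappings has this property can form an arbitrary $\Pi^1_2$ subset of $[0,1]$. Hence no $\Sigma^1_2$ condition characterizes the property. Such conditions include the pseudomonotonicities of Brézis and Karamardian, C-pseudomonotonicity, and their weighted versions. In Hilbert spaces the results hold already for polynomial mappings.

*Mathematics subject classification (2020):* 47J20, 49J40, 47H05, 03E15.

*Keywords and phrases:* variational inequality over a product of sets; pseudomonotone mapping; projective set.

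## 1. Introduction

Most existence theorems for infinite-dimensional variational inequalities assume some generalized monotonicity. The hypothesis of Hartman and Stampacchia [6] was weakened to pseudomonotonicity in the sense of Brézis [3] or of Karamardian [10]. For continuous mappings, both are contained in C-pseudomonotonicity (see [7], [8]). Over products of sets one may also attach weights to the components (see [1], [13]). Our starting point is the existence theorem of Inoan [7] for C-pseudomonotone mappings over such products.

The natural goal of this line of work is a condition that is necessary as well as sufficient. Ernst and Théra [5] reached it for bounded linear operators on a Hilbert space: the inequality is solvable for every right-hand side and every nonempty bounded closed convex set exactly when the operator is Brézis-pseudomonotone.

We prove that for nonlinear mappings no condition of the same logical form can reach this goal. Each condition above says that a Borel relation holds for all points and sequences, possibly after a choice of auxiliary data. In the language of descriptive set theory, it is $\Sigma^1_2$. We show that in every infinite-dimensional separable reflexive space, solvability over all products of bounded closed convex sets can encode an arbitrary $\Pi^1_2$ set (Theorem 9). Every sufficient $\Sigma^1_2$ condition therefore misses a mapping whose inequalities are all solvable, and remain so after any bounded continuous Brézis-pseudomonotone perturbation (Theorem 15).

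In Hilbert spaces the mappings can be polynomials of degree at most 17. They can also come from two-person games whose costs are strongly convex in the player's own variable (Theorem 10).

The existence proof adapts the continuation argument of Browder [4]. The idea of losing a solution along a closed ray goes back to Klee [12]. Complexity at the second projective level has been used to rule out simple characterizations in other parts of analysis (see [2], [11]).

## 2. An existence and a nonexistence result

Let $X_1,\dots,X_n$ ($n\geqslant1$) be real separable reflexive Banach spaces and let $X=\prod_i X_i$. All mappings $F=(F_1,\dots,F_n):X\to X^*$ in this paper are single-valued, continuous, and bounded on bounded sets. A set is *admissible* if it is nonempty, bounded, closed and convex. For an admissible $K\subset X$ consider the problem

$$\text{find } x\in K \text{ such that }\ \sum_{i=1}^n\langle F_i(x),v_i-x_i\rangle\geqslant0,\quad\forall\,v\in K. \tag*{VI$(F,K)$}$$

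A mapping $G$ is *Brézis-pseudomonotone* if $x^k\rightharpoonup x$ and $\limsup\langle G(x^k),x^k-x\rangle\leqslant0$ imply
$$\langle G(x),x-v\rangle\leqslant\liminf\langle G(x^k),x^k-v\rangle\quad\text{for all }v.$$

**DEFINITION 1.** $F$ is *solvable* if VI$(F,K)$ has a solution for every product $K=\prod_iK_i$ of admissible sets. It is *stably solvable* if VI$(F+G,K)$ has a solution for every admissible $K\subset X$ and every Brézis-pseudomonotone $G$.

Constant mappings are Brézis-pseudomonotone, so the property studied in [5] lies between these two.

We call a sequence *slow* if the distance between consecutive terms tends to $0$. Two elementary facts about a slow real sequence $(t_k)$ will be used:

(s1) If its distance to a totally disconnected compact set tends to $0$, then it converges, since its cluster points form an interval.

(s2) If $t_k\to\infty$, there are indices $k_m\to\infty$ with $t_{k_m}-m\to0$. One takes the first index with $t_k\geqslant m$.

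**LEMMA 2.** *For every mapping $G$ and every admissible $K$ there is a slow sequence $(x^k)$ in $K$ such that*
$$\limsup_k\,\langle G(x^k),x^k-v\rangle\leqslant0,\quad\forall\,v\in K. \tag{1}$$

*Proof.* Let $(v^m)$ be dense in $K$. Put $K(m)=\operatorname{co}\{v^1,\dots,v^m\}$ and
$$K(t)=(m+1-t)K(m)+(t-m)K(m+1),\qquad m\leqslant t\leqslant m+1 .$$
These sets are continuous in $t$ for the Hausdorff distance, and $K(m)\subset K(t)\subset K(m+1)$. Let $S$ be the set of pairs $(t,x)$ such that $x$ solves VI$(G,K(t))$. Each $S_l=S\cap\{t\leqslant l\}$ is compact.

An $\varepsilon$-chain is a finite sequence in $S$ whose consecutive distances are less than $\varepsilon$. Call $(m,x)\in S$, with $m$ an integer, *good* if for all $\varepsilon>0$ and all $l$ some $\varepsilon$-chain in $\{t\geqslant m\}$ leads from $(m,x)$ to $\{t\geqslant l\}$.

The point $(1,v^1)$ is good. Otherwise, for some $\varepsilon$ and some integer $l\geqslant2$, the set $S'$ of points reached from it by $\varepsilon$-chains in $S_l$ misses $\{t=l\}$. This set is open and closed in $S_l$. Choose a continuous $\chi:[1,l]\times K(l)\to[1,l]$ equal to $l$ on $S'$ and to $1$ on $S_l\setminus S'$.

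Give the span of $K(l)$ a scalar product. Let $\widetilde G(x)$ represent the restriction of $G(x)$ to this span, and let $\pi_t$ be the projection onto $K(t)$. By Brouwer's theorem,
$$(t,x)\mapsto\big(\chi(t,x),\ \pi_t(x-\widetilde G(x))\big)$$
has a fixed point, which belongs to $S_l$. It lies either in $S'$ with $t=l$, or outside $S'$ with $t=1$. Both are impossible, the latter because $K(1)=\{v^1\}$.

Now let $(m,x)$ be good. For each $j>m+1$ take a $(1/j)$-chain in $\{t\geqslant m\}$ from it to $\{t\geqslant j\}$. Cut the chain at the point following its last point with $t\leqslant m+1$. A subsequence of the cutting points converges to some $(m+1,x')\in S$. The final parts of the chains show that $(m+1,x')$ is good. The initial parts show that it is reached from $(m,x)$ by a $(1/m)$-chain in $\{t\geqslant m\}$.

Joining these chains for $m=1,2,\dots$ gives a slow sequence $(t_k,x^k)$ in $S$ with $t_k\to\infty$. Then (1) holds for $v\in\bigcup_mK(m)$. It extends to all $v\in K$ because $G(K)$ is bounded. □

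**LEMMA 3.** *Assume that every bounded slow sequence in $X$ has a subsequence $x^k\rightharpoonup x$ along which*
$$F(x^k)\to F(x)\ \text{ in norm,}\qquad\text{or}\qquad\liminf\langle F(x^k),x^k-x\rangle>0 .$$
*Then $F$ is stably solvable.*

*Proof.* Let $K$ be admissible and $G$ Brézis-pseudomonotone. Apply Lemma 2 to $F+G$ and take such a subsequence. Its weak limit $x$ belongs to $K$.

We have $\liminf\langle G(x^k),x^k-x\rangle\geqslant0$, since a subsequence with negative limit would contradict pseudomonotonicity with $v=x$. Thus (1), with $v=x$, excludes the second alternative. Hence $F(x^k)\to F(x)$, and
$$\limsup\langle G(x^k),x^k-v\rangle\leqslant-\langle F(x),x-v\rangle,\quad\forall\,v\in K .$$
Taking $v=x$ shows that the pseudomonotonicity of $G$ applies. It gives $\langle F(x)+G(x),x-v\rangle\leqslant0$ for all $v\in K$. □

Let $Y$ be a separable reflexive space, renormed so that $Y$ and $Y^*$ are locally uniformly convex. Its duality mapping $J$ is continuous and satisfies $\|Jy\|=\|y\|$. It also has the property $(S)_+$: if $y^k\rightharpoonup y$ and $\limsup\langle Jy^k,y^k-y\rangle\leqslant0$, then $y^k\to y$ (see [16]). In a Hilbert space we take $J=I$.

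To a continuous function $P:Y\to[0,\infty)$, bounded on bounded sets, we associate a mapping on $\mathbb R^2\times Y$:
$$F_P(a,b,y)=\big(-P(y),\ 1,\ P(y)^2Jy\big). \tag{2}$$

**DEFINITION 4.** $P$ has *property* (E) if every bounded slow sequence with $P(y^k)\to0$ has a subsequence converging weakly to a zero of $P$.

$P$ has *property* (N) if there are a bounded Lipschitz curve $\gamma:[1,\infty)\to Y$, a closed convex set $C$ and a constant $c>0$ such that:

(i) $C$ contains every weak limit of a sequence $\gamma(t_k)$ with $t_k\to\infty$,

(ii) $P>0$ on $C$,

(iii) $P(y)\leqslant c\|y-\gamma(t)\|^2$ for all $t$ and all $y$ in the closed convex hull of the curve.

**THEOREM 5.** *(a) If $P$ has property* (E)*, then $F_P$ satisfies the hypothesis of Lemma 3.*

*(b) If $P$ has property* (N)*, then* VI$(F_P,K)$ *has no solution for some admissible $K\subset\mathbb R^2\times Y$.*

*Proof.* (a) Let $x^k=(a_k,b_k,y^k)$ be bounded and slow. If $P(y^k)\to0$, a subsequence converges weakly to some $x=(a,b,y)$ with $P(y)=0$. Then $F_P(x^k)\to(0,1,0)=F_P(x)$.

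Otherwise choose a subsequence with
$$x^k\rightharpoonup x=(a,b,y),\qquad P(y^k)\to p>0,\qquad\langle Jy^k,y^k-y\rangle\to q .$$
If $q\leqslant0$, then $x^k\to x$, so $F_P(x^k)\to F_P(x)$. If $q>0$, then $\langle F_P(x^k),x^k-x\rangle\to p^2q>0$.

(b) Choose $r>0$ such that $\|y\|\leqslant r$ and $P(y)\leqslant r^2$ on the closed convex hull of $\gamma$. Put $\eta(s)=\gamma(1+\log(r/s))$ for $0<s\leqslant r$. There is $L>0$ with
$$\|\eta(s)-\eta(s_0)\|\leqslant L\,|s-s_0|/s_0,\qquad s,s_0\in(0,r]. \tag{3}$$
This follows from the Lipschitz property of $\gamma$ when $s\geqslant s_0/2$, and from its boundedness otherwise. Fix $M>\frac32L^2r\sqrt c$, and let $K$ be the closed convex hull of the points
$$x(s)=\big(Ms,\ Ms^3/3,\ \eta(s)\big),\qquad0<s\leqslant r .$$
Suppose that $x=(a,b,y)$ solves VI$(F_P,K)$, and put $s_0=\sqrt{P(y)}\in[0,r]$.

Assume first that $s_0=0$. Then $F_P(x)=(0,1,0)$, so $x$ minimizes the second coordinate on $K$, and $b=0$. By (ii), $y\notin C$. Choose $h\in Y^*$ and $\kappa$ with $\sup_Ch<\kappa<h(y)$. By (i) and reflexivity, $h(\eta(s))\leqslant\kappa$ for small $s$. Hence, for some $\rho>0$,
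$$h(\eta(s))\leqslant\kappa+\rho Ms^3/3\quad\text{for all }s .$$
This affine inequality extends from the points $x(s)$ to $K$. It gives $h(y)\leqslant\kappa+\rho b=\kappa$, a contradiction.

Assume now that $s_0>0$, and write $x(s_0)=(a_0,b_0,y_0)$. We have
$$\tfrac13(s^3-s_0^3)-s_0^2(s-s_0)=\tfrac13(s-s_0)^2(s+2s_0).$$
Together with (3), this shows that every point $(a',b',y')=x(s)$ satisfies
$$\frac{2Ms_0^3}{3L^2}\,\|y'-y_0\|^2\leqslant(b'-b_0)-s_0^2(a'-a_0). \tag{4}$$
The points satisfying (4) form a closed convex set, so (4) holds at $x$. On the other hand, the variational inequality with $v=x(s_0)$ gives
$$(b-b_0)-s_0^2(a-a_0)\leqslant s_0^4\langle Jy,y_0-y\rangle\leqslant rs_0^4\|y-y_0\| .$$
Therefore $\|y-y_0\|\leqslant3L^2rs_0/(2M)$. By (iii) and the choice of $M$,
$$s_0^2=P(y)\leqslant c\|y-y_0\|^2<s_0^2,$$
again a contradiction. □

## 3. Behavior with respect to a parameter

A *family* is a collection $(F_\mu)_{\mu\in[0,1]}$ such that $(\mu,x)\mapsto F_\mu(x)$ is continuous and bounded on bounded sets. We determine which sets have the form $\{\mu: F_\mu\text{ is solvable}\}$.

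A subset of $[0,1]$ is $\Sigma^1_2$ if it can be written as
$$\{\mu:\ \exists\,\omega\in\Omega\ \ \forall\,\xi\in\Xi\ \ (\mu,\omega,\xi)\in R\}, \tag{5}$$
where $\Omega,\Xi$ are Polish spaces and $R$ is Borel. The complements of these sets are the $\Pi^1_2$ sets.

Let $\mathbb N=\{1,2,\dots\}$. A *tree* $T$ is a set of finite words over the alphabet $\{0,1\}\times\{0,1\}\times\mathbb N$ that is closed under initial segments. A *branch* is an infinite word $\theta=(\epsilon,\alpha,\beta)$ all of whose initial segments $\theta|j$ lie in $T$. Here $\epsilon,\alpha\in\{0,1\}^{\mathbb N}$ and $\beta\in\mathbb N^{\mathbb N}$. We put $\operatorname{val}\epsilon=\sum_j2^{-j}\epsilon_j$.

**LEMMA 6.** ([11], Sections 25 and 37) *(i) The class $\Sigma^1_2$ is closed under countable unions and intersections. Some $\Pi^1_2$ subset of $[0,1]$ is not $\Sigma^1_2$.*

*(ii) For every $\Pi^1_2$ set $A\subset[0,1]$ there is a tree $T$ such that*
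$$\mu\in A\iff\text{for every }\alpha\in\{0,1\}^{\mathbb N},\ T\text{ has a branch }(\epsilon,\alpha,\beta)\text{ with }\operatorname{val}\epsilon=\mu. \tag{6}$$

To obtain (ii) in this form, write $A=\{\mu:\forall\alpha\ (\mu,\alpha)\in E\}$ with $E\subset[0,1]\times\{0,1\}^{\mathbb N}$ analytic. The set $\{(\epsilon,\alpha):(\operatorname{val}\epsilon,\alpha)\in E\}$ is also analytic, so it is the projection of the set of branches of a tree.

In the next two lemmas, $A$ and $T$ are as in (6). Adding all words of length at most one does not change the branches, so we assume that $T'=T\setminus\{\emptyset\}$ is infinite. Let $\lambda:[1,\infty)\to\ell^1$ be the curve that equals the $m$-th unit vector at each integer $m$ and is affine in between. Then
$$\|\lambda(t)-\lambda(t')\|_\infty\geqslant\tfrac12\min\{1,|t-t'|\}. \tag{7}$$

**LEMMA 7.** *Let $Y$ be an infinite-dimensional separable Hilbert space. There is a continuous polynomial $P\geqslant0$ on $\mathbb R\times Y$, of degree at most $8$, such that $P(\mu,\cdot)$ has property* (E) *for $\mu\in A$ and property* (N) *for $\mu\in[0,1]\setminus A$.*

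*Proof.* Write $Y=\ell^2\times\ell^2\times\ell^2(T')$ and $y=(z,w,u)$. Let $U$ be the closed unit ball of $\ell^2(T')$, and let $(q_m)$ be dense in $U$. Every tail of $(q_m)$ is then dense as well.

For $\sigma\in T'$ let $|\sigma|$ be its length, and let $\epsilon(\sigma),\alpha(\sigma)$ be the first two entries of its last letter. Write $\tau\succ\sigma$ if $\tau\in T$ extends $\sigma$ by one letter. With the convention $u_\emptyset=1$, define $P=P_1P_2$, where

$$P_1=\sum_jz_j^2(z_j-2^{-j})^2+(\|w\|^2-1)^2+\sum_{|l-m|\geqslant2}w_l^2w_m^2+\Big\|u-\sum_mw_m^2q_m\Big\|^2,$$

$$\begin{aligned}P_2={}&\|w\|^2+(\|u\|^2-1)^2+\sum_{\sigma\in T'}u_\sigma^2\big(u_\sigma-2^{-|\sigma|/2}\big)^2+\sum_{\sigma\in T}\Big(u_\sigma^2-2\sum_{\tau\succ\sigma}u_\tau^2\Big)^2\\&+\Big(\mu-\sum_{\sigma\in T'}\epsilon(\sigma)u_\sigma^2\Big)^2+\sum_j\Big(z_j-\sum_{|\sigma|=j}\alpha(\sigma)u_\sigma^2\Big)^2 .\end{aligned}$$

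Each $P_i$ is the squared norm of a continuous polynomial mapping of degree two with values in a Hilbert space.

The third and fourth terms of $P_2$ both vanish exactly when $u_\sigma=2^{-|\sigma|/2}$ along one branch $\theta$ and $u_\sigma=0$ elsewhere. Indeed, they force each word with $u_\sigma\neq0$ to have exactly one such successor, and each other word to have none. Denote this unit vector by $u^\theta$, and put $z^\alpha=(2^{-j}\alpha_j)_j$. The zeros of $P_2(\mu,\cdot)$ are then precisely the points
$$(z^\alpha,0,u^\theta),\qquad\theta=(\epsilon,\alpha,\beta)\text{ a branch with }\operatorname{val}\epsilon=\mu .$$
Let $C_\alpha=\{z^\alpha\}\times\{0\}\times U$. Since $P_1\geqslant1$ on $C_\alpha$, relation (6) becomes
$$\mu\in A\iff P(\mu,\cdot)\text{ has a zero in every }C_\alpha. \tag{8}$$

*Property* (N). Let $\mu\notin A$, and choose $\alpha$ with $P(\mu,\cdot)>0$ on $C=C_\alpha$. Let $w(t)$ run at constant speed along the quarter circles joining consecutive unit vectors of $\ell^2$, and put
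$$\gamma(t)=\Big(z^\alpha,\ w(t),\ \sum_mw_m(t)^2q_m\Big).$$
This curve is bounded and Lipschitz, and its weak limits at infinity lie in $C$. We have $P_1=\|Q\|^2$, where $Q$ is Lipschitz on bounded sets and vanishes on $\gamma$. As $P_2$ is bounded on bounded sets, Definition 4(iii) follows.

*Property* (E). Let $\mu\in A$, and let $y^k=(z^k,w^k,u^k)$ be bounded and slow, with $P(\mu,y^k)\to0$. Since $P\geqslant\|w\|^2(\|w\|^2-1)^2$, fact (s1) shows that $\|w^k\|$ tends to $0$ or to $1$.

*Case 1: $\|w^k\|\to0$.* Then $P_2(\mu,y^k)\to0$. Fix $j$ and put $d=2^{-j/2}$. For large $k$, the third term of $P_2$ prevents all the coordinates $u^k_\sigma$ with $|\sigma|=j$ from lying in $[d/4,3d/4]$. By slowness, the finite set
$$D_j=\{\sigma:|\sigma|=j,\ u^k_\sigma>d/2\}$$
is eventually independent of $k$. For $\sigma\in D_j$ we have $u_\sigma^k\to d$, while
$$\sum_{|\sigma|=j,\ \sigma\notin D_j}(u_\sigma^k)^2\leqslant4d^{-2}P_2(\mu,y^k)\to0 .$$
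So the restriction of $u^k$ to the words of each fixed length converges in norm. The weak limit of $u^k$ therefore annihilates the third and fourth terms of $P_2$, and equals some $u^\theta$.

Since $\|u^k\|\to1=\|u^\theta\|$, the convergence is in norm. The last term of $P_2$ shows that $z^k$ converges in norm too. Thus $y^k$ converges to a zero of $P(\mu,\cdot)$.

*Case 2: $\|w^k\|\to1$.* Then $P_1(y^k)\to0$. By (s1) each coordinate of $z^k$ converges, so $z^k\rightharpoonup z^\alpha$ for some $\alpha$.

The sequence $p^k=((w_m^k)^2)_m$ is slow in $\ell^1$. It satisfies $\|p^k\|_1\to1$ and
$$\delta_k:=\sum_{|l-m|\geqslant2}p^k_lp^k_m\to0 .$$
By averaging, for large $k$ there is $m=m(k)$ with $\sum_{l:\,|l-m|\geqslant2}p_l^k\leqslant\delta_k/\|p^k\|_1$. Moreover $\min\{p^k_{m-1},p^k_{m+1}\}\leqslant\sqrt{\delta_k}$, where $p_0^k=0$. Hence $\|p^k-\lambda(t_k)\|_1\to0$ for suitable $t_k$. By (7), the sequence $(t_k)$ is slow.

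If $(t_k)$ has a bounded subsequence, then $w^k$ converges in norm along a further subsequence. So does $u^k$, by the last term of $P_1$. The weak limit of $y^k$ along this subsequence is a zero of $P_1$.

Otherwise $t_k\to\infty$ and $w^k\rightharpoonup0$. For the indices in (s2) we get $\|p^{k_m}-\lambda(m)\|_1\to0$, and hence $u^{k_m}-q_m\to0$. Every point of $C_\alpha$ is therefore the weak limit of a subsequence of $(y^k)$. By (8), one of these points is a zero of $P(\mu,\cdot)$. □

In a general reflexive space, a distance function replaces the polynomial.

**LEMMA 8.** *Let $Y$ be infinite-dimensional, separable and reflexive. There is a continuous function $P\geqslant0$ on $[0,1]\times Y$, bounded on bounded sets, such that $P(\mu,\cdot)$ has property* (E) *for $\mu\in A$ and property* (N) *for $\mu\notin A$.*

*Proof.* Take a normalized basic sequence in $Y$ (see [14]). It is weakly null, and its coordinate functionals have uniformly bounded extensions to $Y$. Label its terms $e$, $f_m$ ($m\in\mathbb N$) and $g_\sigma$ ($\sigma\in T'$). Let $U$ be the closed unit ball of the closed span of the $g_\sigma$, and let $(q_m)$ be dense in $U$.

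Put $\bar\alpha=\sum_j2\alpha_j3^{-j}$, a point of the Cantor set. For $t\geqslant1$, and for a branch $\theta=(\epsilon,\alpha,\beta)$, define
$$\gamma_\alpha(t)=\bar\alpha e+\sum_m\lambda_m(t)(f_m+q_m),\qquad y^\theta=\bar\alpha e+\sum_j2^{-j}g_{\theta|j}.$$
The coordinate functionals and (7) give $\kappa>0$ such that, for all values of the arguments,
$$\begin{gathered}\|\gamma_\alpha(t)-\gamma_{\alpha'}(t')\|\geqslant\kappa\big(|\bar\alpha-\bar\alpha'|+\min\{1,|t-t'|\}\big),\\ \|\gamma_{\alpha'}(t)-y^\theta\|\geqslant\kappa,\qquad\|y^\theta-y^{\theta'}\|\geqslant\kappa2^{-j}\ \text{ if }\theta|j\neq\theta'|j .\end{gathered}\tag{9}$$
Let $Z$ consist of all points $(\nu,\gamma_\alpha(t))$ with $\nu\in[0,1]$, together with all points $(\operatorname{val}\epsilon,y^\theta)$. By (9), $Z$ is complete and hence closed. Define
$$P(\mu,y)=\operatorname{dist}((\mu,y),Z)^2,\qquad C_\alpha=\bar\alpha e+U .$$
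The set $C_\alpha$ meets none of the curves, so (8) holds again. If $\mu\notin A$, a suitable pair $\gamma_\alpha,C_\alpha$ gives property (N).

Let $\mu\in A$, and let $(y^k)$ be bounded and slow, with $P(\mu,y^k)\to0$. Choose points of $Z$ whose distance to $(\mu,y^k)$ tends to $0$. They form a slow sequence, so by (9) they are eventually all of the same kind.

If they correspond to branches $\theta^k$, then each $\theta^k|j$ is eventually constant. Hence $y^k$ converges in norm, necessarily to a zero of $P(\mu,\cdot)$.

If their second components are $\gamma_{\alpha^k}(t_k)$, then $(\bar\alpha^k)$ and $(t_k)$ are slow. By (s1), $\bar\alpha^k\to\bar\alpha$ for some $\alpha$. A bounded subsequence of $(t_k)$ yields a norm cluster point of $(y^k)$, which is a zero. If $t_k\to\infty$, then (s2) gives $y^{k_m}-(\bar\alpha e+f_m+q_m)\to0$. Every point of $C_\alpha$ is then a weak subsequential limit, and (8) completes the proof. □

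We can now prove the main result.

**THEOREM 9.** *Assume that at least one of the separable reflexive spaces $X_i$ is infinite-dimensional. For $A\subset[0,1]$ the following are equivalent:*

*(a) $A$ is a $\Pi^1_2$ set,*

*(b) $A=\{\mu:F_\mu\text{ is solvable}\}$ for some family,*

*(c) there is a family such that $F_\mu$ is stably solvable for $\mu\in A$ and is not solvable for $\mu\notin A$.*

*If the $X_i$ are Hilbert spaces, the family in (c) can be chosen to be a continuous polynomial in $(\mu,x)$ of degree at most $17$.*

*Proof.* (a)⇒(c). Let $X_1$ be infinite-dimensional. The notions in Definition 1 are invariant under linear isomorphisms of the factors, so we may take $X_1=\mathbb R^2\times Y$. With $P$ from Lemma 8, or from Lemma 7 in the Hilbert case, put
$$F_\mu(x)=\big(F_{P(\mu,\cdot)}(x_1),0,\dots,0\big).$$
If $\mu\in A$, the hypothesis of Lemma 3 follows from Theorem 5(a), after passing to a subsequence on which the other components converge weakly. If $\mu\notin A$, there is no solution over $K\times\{0\}\times\dots\times\{0\}$, where $K$ comes from Theorem 5(b). In the Hilbert case, (2) has degree at most $2\cdot8+1$.

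(c)⇒(b) is immediate.

(b)⇒(a). Every admissible $K_i$ is the closed convex hull of a bounded sequence $\xi_i\in X_i^{\mathbb N}$. Membership of $x_i$ in this hull is a Borel condition on $(\xi_i,x_i)$, as one sees using rational convex combinations. The variational inequality need only be tested at the countably many points whose components are terms of these sequences. Thus $F_\mu$ is solvable exactly when for every $\xi$ there is $x$ such that $(\mu,\xi,x)$ satisfies a Borel relation. This is a $\Pi^1_2$ condition on $\mu$. □

Over a product of two sets, the same behavior occurs even when each component is affine and strongly monotone in its own variable.

**THEOREM 10.** *Let $H$ be an infinite-dimensional separable Hilbert space and let $A\subset[0,1]$ be $\Pi^1_2$. There are costs $\varphi_1,\varphi_2$, continuous polynomials in $(\mu,x_1,x_2)\in\mathbb R\times H\times H$, such that:*

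*(a) $\varphi_i$ is quadratic and strongly convex in $x_i$,*

*(b) for $\mu\in A$, the mapping $F_\mu=(\nabla_{x_1}\varphi_1,\nabla_{x_2}\varphi_2)$ is stably solvable, so the game has a Nash equilibrium for all admissible strategy sets,*

*(c) for $\mu\in[0,1]\setminus A$, the game has no Nash equilibrium for some admissible strategy sets.*

*Proof.* Write $H=\mathbb R^2\times Y$ and $x_i=(a_i,b_i,y_i)$. With $P$ from Lemma 7, set
$$\varphi_2=\tfrac12\|x_1-x_2\|^2,\qquad\varphi_1=\varphi_2-P(\mu,y_2)a_1+b_1+\tfrac12P(\mu,y_2)^2\|y_1\|^2 .$$
Then (a) holds, and the Nash equilibria are the solutions of VI$(F_\mu,K_1\times K_2)$.

Let $\mu\in A$. By (E), a bounded slow sequence has a subsequence $x^k\rightharpoonup x$ with $P(\mu,y_2^k)\to p$, where either $p>0$ or $p=0=P(\mu,y_2)$. Along a further subsequence,
$$\lim\langle F_\mu(x^k),x^k-x\rangle=\lim\|(x_1^k-x_2^k)-(x_1-x_2)\|^2+p^2\lim\|y_1^k-y_1\|^2 .$$
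Suppose that this limit is zero. Then $x_1^k-x_2^k\to x_1-x_2$. If $p=0$, this already gives $F_\mu(x^k)\to F_\mu(x)$. If $p>0$, then $x^k\to x$, with the same conclusion. Lemma 3 yields (b).

Let $\mu\notin A$, and take $K_1=K_2=K$ from Theorem 5(b). At an equilibrium the second player chooses $x_2=x_1$. Then $x_1$ solves VI$(F_{P(\mu,\cdot)},K)$, which is impossible. □

**REMARK 11.** The polynomial mappings constructed in Theorems 9 and 10 satisfy $\liminf\langle F_\mu(x^k),x^k-x\rangle\geqslant0$ whenever $x^k\rightharpoonup x$. Hence $F_\mu+\varepsilon I$ has the property $(S)_+$, and is Brézis-pseudomonotone, for every $\mu$ and every $\varepsilon>0$. All this behavior therefore occurs among limits, uniform on bounded sets, of mappings covered by the classical theory.

**COROLLARY 12.** *If* ZFC *is consistent, it neither proves nor refutes the following statement: for every polynomial family on $\ell^2$, the set $\{\mu:F_\mu\text{ is solvable}\}$ is Lebesgue measurable.*

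*Proof.* By Theorem 9, the statement is equivalent to the measurability of all $\Pi^1_2$ subsets of $[0,1]$. This fails under Gödel's axiom of constructibility ([9], Chapter 25). It holds under Martin's axiom together with the negation of the continuum hypothesis [15]. Both assumptions are consistent relative to ZFC. □

## 4. Consequences for pseudomonotonicity conditions

**DEFINITION 13.** A condition on mappings $X\to X^*$ is a *$\Sigma^1_2$ condition* if, for every family, the set of $\mu$ for which $F_\mu$ satisfies it is $\Sigma^1_2$.

Recall from [7] that a single-valued $F$ is *C-pseudomonotone* if, for all $x,v\in X$ and every net $x^\nu\rightharpoonup x$, the inequalities
$$\langle F(x^\nu),(1-t)x+tv-x^\nu\rangle\geqslant0,\quad\forall\,t\in[0,1],\ \forall\,\nu,$$
imply $\langle F(x),v-x\rangle\geqslant0$.

**LEMMA 14.** *The following are $\Sigma^1_2$ conditions:*

*(i) monotonicity, Karamardian pseudomonotonicity, and any other requirement that a Borel relation hold among $x,v,F(x),F(v)$ for all $x,v$,*

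*(ii) Brézis pseudomonotonicity and the property $(S)_+$,*

*(iii) C-pseudomonotonicity,*

*(iv) the existence of positive weights $\omega_i$ for which $(\omega_1F_1,\dots,\omega_nF_n)$ satisfies a given condition from (i)–(iii),*

*(v) countable conjunctions and disjunctions of $\Sigma^1_2$ conditions.*

*Proof.* We write the conditions in the form (5). For (i), take $\xi=(x,v)$.

For (ii), let $\xi$ consist of $x$, $v$ and a sequence $(x^k)$. Weak convergence is a Borel relation: it means boundedness together with convergence against a countable dense subset of $X^*$. The remaining expressions are upper and lower limits of continuous functions of $(\mu,\xi)$.

For (iii), the condition says that $\langle F(x),v-x\rangle\geqslant0$ whenever $x$ belongs to the weak closure of
$$\{x':\ \langle F(x'),x-x'\rangle\geqslant0,\ \langle F(x'),v-x'\rangle\geqslant0\}.$$
This set has a countable norm-dense subset, which has the same weak closure. We may therefore quantify over sequences $(x^k)$ in the set. It remains to check that the relation "$x$ lies in the weak closure of $\{x^k:k\in\mathbb N\}$" is Borel.

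Its negation says that, for some $m$, there are $h_1,\dots,h_m\in X^*$ of norm at most $m$ with
$$\max_j|\langle h_j,x^k-x\rangle|\geqslant1\quad\text{for all }k .$$
For fixed $m$, this is the projection of a closed set along a product of weakly compact balls, so it is closed. The negation is thus $F_\sigma$.

In (iv), the weights are the variable $\omega$ of (5). Statement (v) follows from Lemma 6(i). □

**THEOREM 15.** *Let $X$ be infinite-dimensional, separable and reflexive. There is a single family $(F_\mu)$ such that, for every $\Sigma^1_2$ condition $\mathcal C$, at least one of the following holds:*

*(a) some $F_\mu$ satisfies $\mathcal C$ and is not solvable,*

*(b) some $F_\mu$ is stably solvable and does not satisfy $\mathcal C$.*

*Consequently, no $\Sigma^1_2$ condition characterizes solvability, stable solvability, or any property between them. If the $X_i$ are Hilbert spaces, this remains true within the class of continuous polynomial mappings of degree at most $17$.*

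*Proof.* Choose a $\Pi^1_2$ set $A$ that is not $\Sigma^1_2$, and take the family from Theorem 9(c). If both (a) and (b) failed, we would have $A=\{\mu:F_\mu\text{ satisfies }\mathcal C\}$. This set is $\Sigma^1_2$, a contradiction. □

**REMARK 16.** Theorem 15 does not exclude criteria of the form "for every … there exists …", with both quantifiers ranging over Polish spaces. The definition of solvability and the hypothesis of Lemma 3 have this form. Nor does it exclude characterizations within narrower classes, such as the linear operators of [5]. We do not claim that the degree $17$ is minimal. Infinite dimension is necessary, since in finite dimensions every continuous mapping is stably solvable by [6].
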